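# A rejection sampling proof of convergence for truncated diffusion bridges

Claude

*Autonomous unpublished manuscript*

### Abstract

We give an elementary proof of the approximation theorem behind the Zig-Zag method for diffusion bridges of Bierkens, Grazzi, van der Meulen and Schauer. The theorem states that evaluating the Girsanov density at a truncated Faber-Schauder expansion gives measures converging weakly to the law of the bridge. We run one rejection sampler for each truncation level, all on the same proposals. The exact sampler stops after finitely many comparisons, and every sufficiently fine truncation decides these comparisons in the same way. The approximate bridge is therefore eventually equal to the exact one. The argument needs neither the Lévy-Ciesielski theorem nor any estimate of densities or normalising constants.

***Keywords:*** *diffusion bridge, Faber-Schauder basis, rejection sampling, coupling, total variation*

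## 1 Introduction

Diffusion bridges describe the unobserved path of a diffusion between two observations, and their simulation is a basic step in statistical inference. Consider the equation

$$
\mathrm dX_t=b(X_t)\,\mathrm dt+\mathrm dW_t,\qquad X_0=u, \tag{1}
$$

with $W$ a scalar Brownian motion, and condition its solution on $X_T=v$. Bierkens, Grazzi, van der Meulen and Schauer (2020), henceforth BGMS, simulate this bridge by applying the Zig-Zag sampler to its Faber-Schauder coefficients up to level $N$. Their Theorem 3.5 justifies the truncation: the resulting measures converge weakly to the bridge law as $N\to\infty$. Our aim is to prove this theorem, under the same assumptions, with fewer tools.

The proof in BGMS, which is the only one we know for this statement, compares densities. It splits the error into an $L^1$ distance and a term involving two normalising constants, and controls both through the Lévy-Ciesielski theorem and dominated convergence. Arguments by dominated convergence of likelihoods are also standard for Bayesian inverse problems, see for example Latz (2019) and Huynh (2025, Theorem 4.2).

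### 1.1 Approach

We compare samples instead of densities. A rejection sampler never computes a normalising constant, and it inspects only finitely many proposals. To show that two such samplers return the same path, it is thus enough to control the truncation error on finitely many fixed continuous functions. Uniform continuity does this.

The ingredients are known. Rejection sampling goes back to von Neumann (1951). Beskos and Roberts (2005) and Beskos, Papaspiliopoulos and Roberts (2006) applied it to diffusions and their bridges, using the same lower bound on $b^2+b'$ as we do. Letting several samplers share their proposals is called *correlated sampling* (Broder, 1997; Kleinberg and Tardos, 2002; Holenstein, 2007). Thorisson (1995, Section 5.4) showed that a coupling with eventual equality exists exactly when the lower limit of the densities is the limiting density. We construct our coupling directly and do not use his result.

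### 1.2 Contributions of the paper

The original proof is not long, and our contribution lies in the steps that are removed.

(a) The Lévy-Ciesielski theorem on random series is not needed. Our passage to the limit uses only that Brownian bridge paths are continuous and have the prescribed end points.

(b) The normalising constants are not identified, compared or shown to converge.

(c) The $L^1$ estimates and the appeal to dominated convergence are replaced by the fact that finitely many strict inequalities survive a small perturbation.

The proof also yields an explicit coupling in which the paths eventually coincide, and hence convergence in total variation. The latter is not stated in BGMS, but can be read off their estimates too.

### 1.3 Outline

Section 2 recalls two elementary facts, with proofs. Section 3 proves the theorem, and Section 4 treats a free end point and several dimensions. Like BGMS, we start from the classical density of a diffusion bridge. For completeness, Appendix A derives it from Girsanov's theorem.

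## 2 Preliminaries

We equip $C[0,T]$ with the supremum norm and its Borel sets, and write $X$ for the coordinate process. Wiener measure started at $u$ is denoted by $\mathbb Q^u$, and the law of the Brownian bridge from $u$ to $v$ by $\mathbb Q^{u,v}$. The symbol $\propto$ means equality after normalisation to a probability measure.

### 2.1 Truncation in the Faber-Schauder basis

For $i\ge0$ and $0\le j<2^i$, let $\phi_{i,j}$ be the hat function on $[l,r]=[jT2^{-i},(j+1)T2^{-i}]$ with its peak at the midpoint $m$. Its height plays no role here. The corresponding coefficient of $x\in C[0,T]$ is given by $\xi_{i,j}\phi_{i,j}(m)=x_m-\frac12(x_l+x_r)$, and the expansion truncated at level $N$ is

$$
x^N_t=\Big(1-\frac tT\Big)x_0+\frac tT\,x_T+\sum_{i=0}^N\sum_{j=0}^{2^i-1}\xi_{i,j}\phi_{i,j}(t).
$$

We put $x^\infty=x$.

**Lemma 2.1** (Faber, 1910). *For every $x\in C[0,T]$, the path $x^N$ has the same end points as $x$, and $x^N\to x$ uniformly.*

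*Proof.* The first two terms form the chord of $x$. Each further level keeps the vertices of the current polygon and moves the midpoint of every edge onto the graph of $x$. So $x^N$ is the linear interpolation of $x$ at the multiples of $h=T2^{-N-1}$. It follows that $\|x^N-x\|_\infty\le\sup_{|s-t|\le h}|x_s-x_t|$, which tends to $0$ by uniform continuity. ∎

### 2.2 The rejection sampler

**Lemma 2.2** (von Neumann, 1951). *Let $Q$ be a probability measure and $g$ a measurable function with $0<g\le M$ $Q$-almost surely. Let $(Y_k,U_k)_{k\ge1}$ be independent with law $Q\otimes\mathrm{Unif}(0,M)$. Then $K=\min\{k:U_k<g(Y_k)\}$ is almost surely finite, and the law of $Y_K$ is proportional to $g\,\mathrm dQ$.*

*Proof.* Each trial succeeds with probability $a=M^{-1}\int g\,\mathrm dQ>0$. Hence $K<\infty$ almost surely, and

$$
\Pr(Y_K\in A)=\sum_{k\ge1}(1-a)^{k-1}\,\frac1M\int_Ag\,\mathrm dQ=\frac1{aM}\int_Ag\,\mathrm dQ.\qquad∎
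$$

## 3 Convergence of truncated diffusion bridges

The hypotheses are Assumptions 3.1 and 3.4 of BGMS.

**Assumption 3.1.** The process $\mathcal E_t=\exp\big(\int_0^tb(X_s)\,\mathrm dX_s-\frac12\int_0^tb^2(X_s)\,\mathrm ds\big)$, $0\le t\le T$, is a $\mathbb Q^u$-martingale.

**Assumption 3.2.** We have $b\in C^1(\mathbb R)$ and $b^2+b'\ge-2\kappa$ for some $\kappa\ge0$.

Let $B(y)=\int_0^yb(z)\,\mathrm dz$ and define, for $x\in C[0,T]$,

$$
Z(x)=\exp\Big(B(x_T)-B(x_0)-\frac12\int_0^T(b^2+b')(x_s)\,\mathrm ds\Big).
$$

This function is continuous on $C[0,T]$, since $B$ and $b^2+b'$ are uniformly continuous on bounded intervals. It satisfies

$$
0<Z(x)\le\exp\big(B(x_T)-B(x_0)+\kappa T\big). \tag{2}
$$

By Girsanov's theorem, under these assumptions (1) has a weak solution on $[0,T]$, unique in law, and its law $\mathbb P^u$ has density $\mathcal E_T$ with respect to $\mathbb Q^u$ (Karatzas and Shreve, 1991, Sections 3.5 and 5.3). Itô's formula for $B(X_t)$ gives $\mathcal E_T=Z(X)$ almost surely. Conditioning on $X_T=v$ (Appendix A) gives the law of the bridge,

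$$
\mathbb P^{u,v}(\mathrm dx)\propto Z(x)\,\mathbb Q^{u,v}(\mathrm dx). \tag{3}
$$

**Definition 3.3** (BGMS, equation (12)). The approximation at level $N$ is

$$
\mathbb P_N^{u,v}(\mathrm dx)\propto Z(x^N)\,\mathbb Q^{u,v}(\mathrm dx).
$$

By (3), the choice $N=\infty$ gives $\mathbb P^{u,v}$ itself.

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, for every $v\in\mathbb R$ the measures $\mathbb P_N^{u,v}$ converge to $\mathbb P^{u,v}$ in total variation as $N\to\infty$. In particular, they converge weakly.*

*Proof.* Put $M=\exp(B(v)-B(u)+\kappa T)$ and let $(Y_k,U_k)_{k\ge1}$ be independent with law $\mathbb Q^{u,v}\otimes\mathrm{Unif}(0,M)$. For $N=0,1,\dots,\infty$, set

$$
K_N=\min\{k:U_k<Z(Y_k^N)\}.
$$

Each $Y_k^N$ runs from $u$ to $v$, so $0<Z(Y_k^N)\le M$ by (2). By Lemma 2.2, $Y_{K_N}$ has law $\mathbb P_N^{u,v}$.

Almost surely $K_\infty$ is finite and, as $U_k$ is uniform and independent of $Y_k$, no tie $U_k=Z(Y_k)$ occurs. Fix such an outcome. By Lemma 2.1 and the continuity of $Z$, we have $Z(Y_k^N)\to Z(Y_k)$ for each $k$. Once $N$ is large, $Z(Y_k^N)$ and $Z(Y_k)$ therefore lie on the same side of $U_k$ for all of the finitely many $k\le K_\infty$. This means that $K_N=K_\infty$ for all large $N$. Consequently

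$$
\sup_A\big|\mathbb P_N^{u,v}(A)-\mathbb P^{u,v}(A)\big|\le\Pr(K_n\ne K_\infty\text{ for some }n\ge N)\longrightarrow0,
$$

because the events on the right decrease to a null event. ∎

*Remark 3.5.* A simulation returns the polygon $X^N$ rather than the whole path $X\sim\mathbb P_N^{u,v}$. In the coupling above this polygon is $Y_{K_N}^N$, which for large $N$ is the truncation of the exact bridge $Y_{K_\infty}$. By Lemma 2.1, its law also converges weakly to $\mathbb P^{u,v}$.

*Remark 3.6.* Simplification (a) of Section 1.2 does not depend on the coupling. Lemma 2.1 can equally replace the Lévy-Ciesielski theorem in the usual argument by dominated convergence.

## 4 Extensions

### 4.1 Diffusions with a free end point

Let $\mathbb P_N^u(\mathrm dx)\propto Z(x^N)\,\mathbb Q^u(\mathrm dx)$. The next statement contains Proposition 3.11 of BGMS, where $B$ is assumed bounded on both sides.

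**Proposition 4.1.** *If Assumption 3.2 holds and $B$ is bounded above, then $\mathbb P_N^u\to\mathbb P^u$ in total variation.*

*Proof.* Put $M=\exp(\sup B-B(u)+\kappa T)$. By Itô's formula, $0<\mathcal E_t\le M$ for $t\le T$. A bounded local martingale is a martingale, so Assumption 3.1 holds and $\mathrm d\mathbb P^u=Z\,\mathrm d\mathbb Q^u$. By (2), $Z\le M$ on all paths starting at $u$. The proof of Theorem 3.4 now applies with this $M$ and with proposals from $\mathbb Q^u$. ∎

### 4.2 Bridges in several dimensions

Suppose that $b=\nabla B$ with $B\in C^2(\mathbb R^d)$, as in Section 6.1 of BGMS. Read the products in Assumption 3.1 as inner products, and replace $b^2+b'$ by $\|b\|^2+\Delta B$ in Assumption 3.2 and in $Z$. The proofs of Theorem 3.4, Proposition 4.1 and Proposition A.1 then carry over unchanged.

## 5 Conclusions

The convergence theorem of BGMS follows from two facts: polygons through a continuous path converge to it, and a rejection sampler makes finitely many decisions. No other property of the Faber-Schauder basis enters. Any measurable approximation that keeps the end points and converges uniformly on each continuous path would serve as well. Like the original proof, ours gives no rate of convergence.

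## A The density of the diffusion bridge

A conditional law given $X_T=v$ is determined only for almost every $v$. As usual, the bridge is the version that is weakly continuous in $v$.

**Proposition A.1.** *Under Assumptions 3.1 and 3.2, the measures $\mu^v\propto Z\,\mathrm d\mathbb Q^{u,v}$ form the unique weakly continuous version of $\mathbb P^u(\,\cdot\mid X_T=v)$.*

*Proof.* Let $\ell^v_t=u+(v-u)t/T$. Under $\mathbb Q^u$, the process $\beta=X-\ell^{X_T}$ and the variable $X_T$ are jointly Gaussian and uncorrelated, hence independent. The law of $\beta+\ell^v$ is $\mathbb Q^{u,v}$. Let $q$ be the $N(u,T)$ density and $c(v)=\mathbb E\,Z(\beta+\ell^v)$, which is positive and finite by (2). For Borel sets $A$ and $D$, Fubini's theorem gives

$$
\mathbb P^u(X\in A,\,X_T\in D)=\int_D\mathbb E\big[(\mathbf 1_AZ)(\beta+\ell^v)\big]\,q(v)\,\mathrm dv=\int_D\mu^v(A)\,c(v)q(v)\,\mathrm dv.
$$

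Thus $X_T$ has the positive density $p=cq$ under $\mathbb P^u$, and $(\mu^v)$ is a version of the conditional law.

For bounded continuous $f$, including $f=1$, the map $v\mapsto\mathbb E[(fZ)(\beta+\ell^v)]$ is continuous by (2) and bounded convergence. So $v\mapsto\mu^v$ is weakly continuous. Two continuous versions agree for Lebesgue almost every $v$, and therefore for every $v$. ∎

Since $1/c=q/p$, this is the measure given by equation (3) of BGMS.
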